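# Injectivity of ReLU layers: what the Euler characteristic can and cannot predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does integral geometry know about the injectivity of a random ReLU layer $x\mapsto\mathrm{ReLU}(Wx)$? For an $m\times n$ Gaussian matrix, an average Euler characteristic predicts a transition at $m/n=\alpha_{\rm E}\simeq 8.34$, and Maillard, Bandeira, Belius, Dokmanić and Nakajima proved this wrong. We show that the prediction is the exact answer to a worst-case question. Consider all random matrices in general position whose subsets of rows obey Cover's formula; they share the same average Euler characteristic. All of them are injective with high probability above $\alpha_{\rm E}$, and non-injective with high probability below $4$. At every ratio strictly in between, and for large $n$, we construct one that is injective with high probability and one that is never injective. The constructions have dependent rows and use the $g$-theorem for simplicial polytopes. For i.i.d. symmetric rows in general position, we prove that neither end of this window can be approached, but that the threshold still depends on the law. It is exactly $6$ for one explicit law, while another stays non-injective up to $4+2\sqrt2$.

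## 1 Introduction

Which features of a random matrix $W\in\mathbb R^{m\times n}$ decide whether the layer
$$\varphi_W(x)=\big(\max(0,w_\mu\cdot x)\big)_{\mu=1}^m$$
is injective? Here $w_1,\dots,w_m$ are the rows of $W$. We write $p_{m,n}$ for the probability of injectivity, and let $n\to\infty$ with $m/n\to\alpha$.

For Gaussian rows, an Euler characteristic heuristic suggested a threshold near $8.34$ [Pal21, Clu22]. Maillard et al. [MBB+23] proved injectivity above $7.65$, predicted the threshold $6.698$, and asked why integral geometry gives a different number. We identify the random matrices that the heuristic cannot distinguish from Gaussian ones, and determine how far injectivity can vary among them.

### 1.1 Injectivity and Cover's formula

**Notation –** We take $n\ge3$ and $m\ge n$. A matrix is in *general position* if any $n$ rows are linearly independent. We write $[z^k]$ for coefficient extraction, and "w.h.p." for probability $1-o(1)$. For $x\ge1$ let
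$$\mathsf h(x)=x\log x-(x-1)\log(x-1)=1+\int_{x-1}^x\log u\,du,$$
so that $\binom{\lfloor xn\rfloor}{n}=e^{n\mathsf h(x)+o(n)}$.

Let $E_W(x)=\#\{\mu:w_\mu\cdot x>0\}$. Call $S\subseteq[m]$ *feasible* if some $x\neq0$ has $w_\mu\cdot x\le0$ for all $\mu\in S$. In general position the rows vanishing at $x$ are independent, so a small perturbation makes these inequalities strict. We use the following known criterion, valid for every $W$ in general position ([PKL+22]; see [MBB+23, Appendix A.1] or [Xie26, Lemma A.1]):
$$\varphi_W\text{ is injective}\iff\min_{x\ne0}E_W(x)\ge n\iff\text{no set of }m-n+1\text{ rows is feasible}.\tag{1}$$

**Definition.** A random matrix is a *Cover ensemble* if it is almost surely in general position and every fixed set of $s\ge1$ rows is feasible with probability
$$\mathsf c(s)=2^{1-s}\sum_{i=0}^{n-1}\binom{s-1}{i}.$$

Call a random matrix *sign-symmetric* if changing the sign of any row preserves its law. By the theorem of Cover and Wendel [Cov65, Wen62], every sign-symmetric matrix in general position is a Cover ensemble. This includes the Gaussian matrix.

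### 1.2 The average Euler characteristic

Let $U_k=\{x\in\mathcal S^{n-1}:E_W(x)\le k\}$. By (1), injectivity fails exactly when $U_{n-1}\neq\emptyset$. The heuristic replaces the probability of this event by $q_{m,n}=\mathbb E\,\chi(U_{n-1})$.

For $\alpha>4+2\sqrt2$, let $z_\alpha\in(0,\sqrt2-1)$ be the smaller root of
$$(\alpha-1)z(1-z)=1+z,\tag{2}$$
and set
$$\Sigma(\alpha)=\mathsf h(\alpha)-\alpha\log2+(\alpha-1)\log(1+z_\alpha)+\log\frac{1-z_\alpha}{z_\alpha}.$$
Equation (2) says that this expression is stationary in $z_\alpha$. Hence $\Sigma'(\alpha)=\log\frac{\alpha(1+z_\alpha)}{2(\alpha-1)}<0$. Since $\Sigma(8.34)\simeq0.0017$ and $\Sigma(8.35)\simeq-0.0020$, there is a unique zero $\alpha_{\rm E}\in(8.34,8.35)$.

**Proposition 1 (What the heuristic sees).**

*(i) All Cover ensembles have the same values of $\mathbb E\chi(U_k)$, $0\le k\le m-n$. Conversely, a matrix in general position with exchangeable rows and these values is a Cover ensemble.*

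*(ii) If $\alpha>4+2\sqrt2$, then $q_{m,n}=e^{n\Sigma(\alpha)+o(n)}$ for every Cover ensemble.*

Thus $\alpha_{\rm E}$ is the Euler characteristic prediction: it is the ratio at which $q_{m,n}$ passes from exponentially large to exponentially small.

### 1.3 Related work

**Gaussian weights –** Puthawala et al. [PKL+22] gave the first bounds on the threshold. The value $8.34$ comes from a non-rigorous evaluation of $q_{m,n}$ in [Pal21]. After [MBB+23] and the lifted duality calculations of [Sto24], Xie [Xie26] proved that a sharp threshold $\alpha_\star$ exists and is given by a Parisi formula, with numerical value near $6.698$. The certified trial in [Xie26, §4.1] has $E_0<0.95$ and $B_7>1.06$, in the notation used there. It therefore gives $\alpha_\star\le7\cdot1.95/2.01<6.8$.

**Distribution-free bounds –** Two known bounds need only general position and sign symmetry. A union bound over sign patterns gives injectivity above $9.091$ [Pal21, Clu22]. The argument of [Xie26, Lemma A.3] gives non-injectivity below $4$. Using Cover's formula alone, [MBB+23] obtains the lower bound $3$. Schneider's theorem on random Gale diagrams [Sch20], which is the union bound of Donoho and Tanner [DT10], translates into an upper bound near $10.3$.

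**Polytopes and oriented matroids –** Wagner and Welzl [WW01] connected Wendel's formula to $h$-vectors through Gale duality. Our subsampling argument follows the idea of Clarkson and Shor [CS89]. The truncated $g$-vectors in our injective construction go back to McMullen and Walkup [MW71]. Our two i.i.d. examples realize the alternating oriented matroid, whose neighborly reorientations are studied in [HKM23], and random Lawrence oriented matroids [LW81].

### 1.4 Main results

**Theorem 2 (The exact window for Cover ensembles).** *Let $m/n\to\alpha$.*

*(i) If $\alpha<4$, every Cover ensemble has $p_{m,n}\to0$. If $\alpha>4$, some Cover ensemble has $p_{m,n}\to1$.*

*(ii) If $3<\alpha<\alpha_{\rm E}$, then for all large $n$ some Cover ensemble has $p_{m,n}=0$.*

*(iii) If $\alpha>\alpha_{\rm E}$, every Cover ensemble has $p_{m,n}\to1$. More precisely,*
$$\sup_{\text{Cover ensembles}}(1-p_{m,n})=e^{n\Sigma(\alpha)+o(n)}=q_{m,n}\,e^{o(n)}.$$

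*The examples can be taken with exchangeable rows, each of law $\mathcal N(0,I_n)$.*

So the heuristic gives both the threshold and the failure exponent of the worst Cover ensemble. No argument based only on Cover's formula, or on the average Euler characteristics of Proposition 1, can narrow the window $[4,\alpha_{\rm E}]$.

The extremal ensembles have dependent rows. With independent symmetric rows, both ends of the window move inward.

**Theorem 3 (Neither end is reached by i.i.d. rows).**

*(i) If $\alpha\le4.1$, every sign-symmetric matrix in general position has $p_{m,n}\to0$.*

*(ii) There is an absolute constant $\delta>0$ such that the following holds for all large $n$. If the rows are i.i.d., symmetric and almost surely in general position, and $m\ge(\alpha_{\rm E}-\delta)n$, then $1-p_{m,n}\le e^{-\delta n}$.*

Part (ii) extends the refutation of the Euler prediction from the Gaussian law to all these laws at once. Nevertheless, they have no common threshold. Let $t$ be uniform on $[0,1]$, let $\lambda=n^4$, and consider i.i.d. rows distributed as
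$$w=(A_1e^{\lambda t},A_2e^{2\lambda t},\dots,A_ne^{n\lambda t}),\tag{3}$$
where the $A_i$ are uniform signs independent of $t$.

**Theorem 4 (Non-universality for i.i.d. rows).**

*(i) If $A_1=\dots=A_n$, then $p_{m,n}\to0$ for $\alpha<6$ and $p_{m,n}\to1$ for $\alpha>6$.*

*(ii) If $A_1,\dots,A_n$ are independent, then $p_{m,n}\to0$ for $\alpha<4+2\sqrt2\simeq6.83$.*

Both laws are symmetric. They also give zero mass to hyperplanes through the origin, because a nonzero polynomial has finitely many roots. Hence both are Cover ensembles. Since $\alpha_\star<6.8$, the second needs strictly more neurons than the Gaussian one.

### 1.5 Structure of the paper and open problems

Section 2 proves Theorem 2. Section 3 proves Theorems 3(ii) and 4. Appendix A contains the proofs of Proposition 1, Theorem 3(i) and one computational lemma.

**Extremal i.i.d. laws –** We do not determine the extreme thresholds for i.i.d. symmetric rows in general position. Our results place the smallest in $[4.1,6]$ and the largest in $[4+2\sqrt2,\alpha_{\rm E}-\delta]$, with a non-explicit $\delta$. In particular, we do not know whether the bound $7.65$ of [MBB+23] holds for all these laws.

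**Sign symmetry alone –** We also do not know whether sign-symmetric matrices in general position can remain non-injective up to $\alpha_{\rm E}$.

## 2 The exact window for Cover ensembles

### 2.1 An upper bound by subsampling

If $\varphi_W$ is not injective, then by (1) some feasible set has $m-n+1$ elements. All its subsets are feasible too. Markov's inequality for the number of feasible $s$-sets gives, for $1\le s\le m-n+1$,
$$1-p_{m,n}\le\mathsf c(s)\frac{\binom ms}{\binom{m-n+1}s}=\mathsf c(s)\frac{\binom m{n-1}}{\binom{m-s}{n-1}}.\tag{4}$$
The usual union bound is the case $s=m-n+1$. A smaller $s$ does better.

For $\alpha>4+2\sqrt2$ and $z=z_\alpha$, put
$$\sigma=\frac{1+z}z,\qquad\tau=\frac2{1-z}.$$
Then $2<\tau<\sigma$, and (2) gives $\sigma+\tau=\alpha$ and $\sigma\tau=2(\alpha-1)$. Also
$$\mathsf h(\sigma)=\sigma\log(1+z)-\log z,\qquad\mathsf h(\tau)=\tau\log\frac2{1+z}+\log\frac{1+z}{1-z}.$$
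Let $I(x)=x\log2-\mathsf h(x)$, so that $\mathsf c(\lfloor xn\rfloor)=e^{-nI(x)+o(n)}$ for $x>2$. The last display yields
$$\Sigma(\alpha)=\mathsf h(\alpha)-\mathsf h(\tau)-I(\sigma),\qquad I'(\sigma)=\mathsf h'(\tau)=\log\frac{\tau}{\tau-1}.\tag{5}$$
Taking $s=\lfloor\sigma n\rfloor$ in (4) gives $1-p_{m,n}\le e^{n\Sigma(\alpha)+o(n)}$. This is the upper bound in Theorem 2(iii).

### 2.2 Layers as simplicial polytopes

If $m<3n-1$, no matrix in general position gives an injective layer. Indeed, take $x\ne0$ orthogonal to $n-1$ rows; then $E_W(x)+E_W(-x)\le m-n+1<2n$. So assume $m\ge3n-1$, and put
$$d=m-n-1,\qquad D=\lfloor d/2\rfloor\ge n-1.$$
We use three classical facts.

**Gale duality** [Grü03, §5.4]. Let $W$ be in general position with $[m]$ infeasible. Then there are $m$ points in affine general position in $\mathbb R^d$ such that $T\subseteq[m]$ is the vertex set of a proper face of their convex hull if and only if $[m]\setminus T$ is infeasible. Conversely, every such point configuration arises from such a $W$. The empty set counts as a face, and some points may be interior.

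**Dehn–Sommerville relations** [Grü03, §9.2]. For a simplicial $d$-polytope, define
$$\sum_{j=0}^{d+1}g_jz^j=\sum_{\text{proper faces }T}z^{|T|}(1-z)^{d+1-|T|}.$$
Then $g_{d+1-j}=-g_j$. Note also that the polytope has $g_1+d+1$ vertices.

**The $g$-theorem** [BL81, Sta80]. A sequence $(g_0,\dots,g_D)$ comes from a simplicial $d$-polytope if and only if it counts, by degree, a nonempty set of monomials closed under taking divisors. In particular, $g_j\ge0$ for $j\le D$.

We assign to $W$ the $g$-vector of its polytope, and set $g=0$ if $[m]$ is feasible. In both cases
$$F_W(z):=\sum_{S\text{ infeasible}}(1-z)^{|S|}z^{m-|S|}=(1-z)^n\sum_jg_jz^j.\tag{6}$$
The polynomial $1-F_W$ is the same sum over feasible sets. By (1), injectivity therefore means $F_W(z)=1+O(z^n)$.

Let $N_j=\binom{n+j-1}{n-1}=[z^j](1-z)^{-n}$ be the number of monomials of degree $j$ in $n$ variables, with $N_j=0$ for $j<0$. We have shown that
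$$\varphi_W\text{ is injective}\iff g_j=N_j\text{ for all }j\le n-1.\tag{7}$$

Cover's formula fixes $\mathbb EF_W$, and hence the numbers $\rho_j=\mathbb Eg_j/N_j$. Conversely, the polynomials $(1-z)^sz^{m-s}$ are linearly independent. So a matrix in general position with exchangeable rows is a Cover ensemble as soon as $\mathbb Eg_j=\rho_jN_j$ for $j\le D$.

**Lemma 5 (The mean $g$-vector).** *We have $\rho_0=1-\mathsf c(m)$ and $\rho_D\ge0\ge\rho_{D+1}$. For $0\le j\le D$, the differences $a_j=\rho_j-\rho_{j+1}$ satisfy*
$$\frac1m\,2^{1-m}\binom{m-1}{n+j}\le a_j\le m\,2^{1-m}\binom{m-1}{n+j}.$$

The proof is in Appendix A.2. In particular, $0\le\rho_j\le1$ for $j\le D$.

### 2.3 The extremal ensembles

By (7), removing one monomial of degree $n-1$ destroys injectivity. Its multiples must be removed as well. In degree $j$ they form a fraction $u_j=N_{j-n+1}/N_j<1$ of all monomials. The next lemma says when the mean $g$-vector leaves room for this.

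**Lemma 6 (Construction).** *Let $\eta\in[0,1]$ satisfy $a_j\ge\eta u_{j+1}$ for $0\le j<D$. Then there is a Cover ensemble with $1-p_{m,n}\ge\eta$. For $\eta=0$, there is one with $p_{m,n}=\rho_{n-1}$. In both cases the rows are exchangeable and each has law $\mathcal N(0,I_n)$.*

*Proof.* Put $b_j=\rho_j/(1-\eta u_j)$ for $j\le D$. Then $b_0=\rho_0\le1$ and $b_D\ge0$. The sequence is non-increasing, because
$$\rho_j(1-\eta u_{j+1})\ge\rho_j-a_j=\rho_{j+1}\ge\rho_{j+1}(1-\eta u_j).$$
Hence there is a random $J\in\{-1,0,\dots,D\}$ with $\mathbb P[J\ge j]=b_j$ for $0\le j\le D$.

Take all monomials in $x_1,\dots,x_n$ of degree at most $J$. Independently of $J$, with probability $\eta$, delete the multiples of $x_1^{n-1}$. Let $g_j$ count the remaining monomials of degree $j$. Then
$$\mathbb Eg_j=b_jN_j(1-\eta u_j)=\rho_jN_j.$$

If $J=-1$, let $W$ be any matrix in general position with $[m]$ feasible. Otherwise the $g$-theorem gives a simplicial $d$-polytope with this $g$-vector and with $g_1+d+1\le m$ vertices. Add interior points until there are $m$ points. Perturb them into general position, which does not change the faces, and let $W$ be given by Gale duality.

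Now permute the rows uniformly at random. By Section 2.2, the result is a Cover ensemble. Finally, apply a common Haar orthogonal transformation to the rows, and give them independent $\chi_n$-distributed lengths. This preserves the feasible sets and makes each row standard Gaussian.

By (7), the layer is injective exactly when $J\ge n-1$ and no deletion took place. $\square$

### 2.4 Proof of Theorem 2

**Part (i).** Since $g_{n-1}\ge0$, criterion (7) gives $p_{m,n}\le\rho_{n-1}$ for every Cover ensemble. Lemma 6 attains this bound. With $B\sim\mathrm{Bin}(m-1,1/2)$, Lemma 5 gives
$$\rho_{n-1}\le\sum_{j=n-1}^Da_j\le m\,\mathbb P[B\ge2n-1],$$
$$1-\rho_{n-1}=\mathsf c(m)+\sum_{j=0}^{n-2}a_j\le m\,\mathbb P[B\le2n-2].$$
The first bound tends to $0$ if $\alpha<4$, and the second if $\alpha>4$.

**Parts (ii) and (iii).** Let $\alpha>3$. In Lemma 6 we may take
$$\eta=\min\Big(1,\ \min_{n-2\le j<D}\frac{a_j}{u_{j+1}}\Big).$$
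By Lemma 5,
$$\frac{a_j}{u_{j+1}}\ge\frac{2^{1-m}}m\binom{m-1}{n+j}\binom{n+j}{n-1}\Big/\binom{j+1}{n-1}.$$
By Stirling's formula, this is at least $e^{n\min\Psi-o(n)}$ uniformly in $j$, where
$$\Psi(y)=\alpha\log\frac\alpha2-y\log y-(\alpha-1-y)\log(\alpha-1-y)-\mathsf h(y),\qquad1\le y\le\frac{\alpha-1}2.$$

The derivative $\Psi'(y)=\log\frac{(\alpha-1-y)(y-1)}{y^2}$ is positive exactly when $2y^2-\alpha y+\alpha-1<0$. This requires $\alpha>4+2\sqrt2$, and then it means $\tau/2<y<\sigma/2$. So the minimum of $\Psi$ is at the right endpoint or, when $\alpha>4+2\sqrt2$, possibly at $\tau/2$.

At the right endpoint $2y=\alpha-1$, and
$$\Psi(y)=\mathsf h(\alpha)-\log2-\mathsf h(y)>0,$$
because $\mathsf h(\alpha)>1+\log(2y)$ and $\mathsf h(y)<1+\log y$.

At $y=\tau/2=1/(1-z)$, with $z=z_\alpha$, we have
$$\frac y{\alpha-1}=\frac z{1+z},\qquad\mathsf h(y)=-y\log z+\log\frac z{1-z}.$$
Substituting gives $\Psi(\tau/2)=\Sigma(\alpha)$.

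If $\alpha<\alpha_{\rm E}$, then $\min\Psi>0$, so $\eta=1$ for large $n$. This proves (ii). If $\alpha>\alpha_{\rm E}$, then $\eta\ge e^{n\Sigma(\alpha)-o(n)}$. With Section 2.1 and Proposition 1(ii), this proves (iii). $\square$

## 3 Independent rows

### 3.1 The Euler prediction is never attained

We prove Theorem 3(ii). If (4) were tight, a subsample of the inactive rows would reveal which of the other rows are active. We show that this costs more entropy than is available.

Suppose that no $\delta$ works. Deleting rows preserves non-injectivity. So along a sequence $n\to\infty$ there are row laws $\pi$ and sizes $m$ with
$$m/n\to\alpha=\alpha_{\rm E},\qquad 1-p_{m,n}=e^{-o(n)}.$$
Let $\sigma,\tau$ be as in Section 2.1, and put $k=n-1$ and $s=\lfloor\sigma n\rfloor$.

Condition on non-injectivity, and select a feasible set of $m-k$ rows by a fixed rule. List these rows in uniformly random order as $Y=(Y_1,\dots,Y_{m-k})$. List the others in uniformly random order as $Z=(Z_1,\dots,Z_k)$.

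For tuples of rows $P$ and $Q$, let $\mathcal D(P\mid Q)$ be the mean relative entropy of the conditional law of $P$ given $Q$, with respect to the corresponding power of $\pi$. It obeys the chain rule and increases under further conditioning. It is therefore superadditive in $P$.

**Step 1: entropy bounds.** Given the matrix, $(Y,Z)$ is uniform among $(m-k)!\,k!$ of the $m!$ orderings of the rows. Its density with respect to $\pi^{\otimes m}$ is thus at most $\binom mk/(1-p_{m,n})$, and
$$\mathcal D(Y,Z)\le n\mathsf h(\alpha)+o(n).\tag{8}$$
For $j\le m-k$, let $X^{(j)}$ list the rows other than $Y_1,\dots,Y_j$ in uniformly random order. The same count gives
$$\mathcal D(Y_{\le j},X^{(j)})\le\log\frac{\binom mk}{\binom{m-j}k}+o(n).\tag{9}$$
On the other hand, $Y_{\le j}$ is always feasible, and feasible $j$-tuples have $\pi^{\otimes j}$-measure $\mathsf c(j)$. Hence
$$\mathcal D(Y_{\le j})\ge-\log\mathsf c(j).\tag{10}$$

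Put $R=Y_{\le s}$ and $X=X^{(s)}$. Since $\Sigma(\alpha)=0$, equation (5) shows that (9) and (10) agree up to $o(n)$ at $j=s$. So $\mathcal D(X\mid R)=o(n)$. By superadditivity and exchangeability,
$$\mathcal D(X_1\mid R)\to0.\tag{11}$$

By exchangeability, the increments $\mathcal D(Y_{j+1}\mid Y_{\le j})$ are non-decreasing in $j$. Apply (10) at $s$ and (9) at $s-\lfloor\varepsilon n\rfloor$. This gives
$$\liminf\mathcal D(Y_{s+1}\mid R)\ge\frac{\mathsf h(\tau+\varepsilon)-\mathsf h(\tau)}{\varepsilon}.$$
Letting $\varepsilon\to0$,
$$\liminf\mathcal D(Y_{s+1}\mid R)\ge\log\frac\tau{\tau-1}.\tag{12}$$

**Step 2: the two kinds of rows separate.** Let $f_Y$ and $f_Z$ be the conditional densities of $Y_{s+1}$ and $Z_1$ given $R$, with respect to $\pi$. The conditional density of $X_1$ is
$$f=\theta f_Y+(1-\theta)f_Z,\qquad\theta=\frac{m-s-k}{m-s}\to\frac{\tau-1}\tau.$$
Put $r=\theta f_Y/f\in[0,1]$, and let $\langle\cdot\rangle=\mathbb E\int(\cdot)\,f\,d\pi$, which is an average under a probability measure. Then
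$$\theta\,\mathcal D(Y_{s+1}\mid R)=\theta\log\tfrac1\theta+\langle r\log f\rangle+\langle r\log r\rangle,$$
$$(1-\theta)\,\mathcal D(Z_1\mid R)=(1-\theta)\log\tfrac1{1-\theta}+\langle(1-r)\log f\rangle+\langle(1-r)\log(1-r)\rangle.$$

We have $f|\log f|\le f\log f+2(1-f)_+$. So (11) and Pinsker's inequality give $\langle|\log f|\rangle\to0$. The first identity and (12) then force $\langle r\log r\rangle\to0$.

The function $r\log r$ is continuous on $[0,1]$ and negative on $(0,1)$. Hence $\min(r,1-r)\to0$ in probability under $\langle\cdot\rangle$, and so $\langle(1-r)\log(1-r)\rangle\to0$. The second identity now gives
$$\mathcal D(Z_1\mid R)\to\log\tau.$$

**Step 3: contradiction.** By the chain rule, superadditivity and (10),
$$\mathcal D(Y,Z)\ge\mathcal D(Y)+k\,\mathcal D(Z_1\mid R)\ge n\big(I(\alpha-1)+\log\tau\big)-o(n).$$
The function $I$ is strictly convex, and $\alpha-1=\sigma+(\tau-1)$. By (5),
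$$I(\alpha-1)>I(\sigma)+(\tau-1)I'(\sigma)=\mathsf h(\alpha)-\mathsf h(\tau)+(\tau-1)\log\frac\tau{\tau-1}=\mathsf h(\alpha)-\log\tau.$$
This contradicts (8). $\square$

### 3.2 An ensemble with threshold 6

For both parts of Theorem 4, sort the rows (3) so that $t_1<\dots<t_m$. This does not change the law of the signs.

In part (i), $w_\mu\cdot x=A_\mu e^{\lambda t_\mu}P(e^{\lambda t_\mu})$, where $A_\mu$ is the common sign of row $\mu$ and $P$ is an arbitrary polynomial of degree less than $n$. The strict sign patterns of such polynomials at $m$ ordered points are the strings with at most $n-1$ sign changes. So $\min E_W$ is the Hamming distance from the uniform string $(A_\mu)$ to this set of strings.

The indicators $y_\mu=\mathbf 1\{A_\mu\neq A_{\mu+1}\}$ are independent fair bits. W.h.p. there are $m/2+o(n)$ sign changes, and flipping one sign removes at most two. Hence
$$\min E_W\ge\frac{\alpha-2}4\,n-o(n),$$
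which exceeds $n$ when $\alpha>6$.

Conversely, a run of $\ell$ ones in $y$ contains $\lfloor\ell/2\rfloor$ disjoint adjacent pairs. Each such pair is erased by flipping one sign. By the law of large numbers, the number of these pairs is w.h.p.
$$m\sum_{\ell\ge1}\lfloor\ell/2\rfloor2^{-\ell-2}+o(n)=\frac m6+o(n).$$
To get down to $n-1$ sign changes we must erase $(\alpha-2)_+n/4+o(n)$ pairs. For $\alpha<6$, this is less than the number available and less than $n$. Theorem 4(i) follows from (1). $\square$

### 3.3 An ensemble controlled by last-passage percolation

In part (ii), the signs $A_{\mu i}$ are all independent. W.h.p. all gaps between the $t_\mu$ exceed $n^{-3}$, and we work on this event.

**Realizable patterns.** Fix a non-decreasing map $\iota:[m]\to[n]$ and signs $s_1,\dots,s_n$. Choose cut points $\theta_1\le\dots\le\theta_{n-1}$, at distance at least $n^{-3}/2$ from every $t_\mu$, such that $t_\mu<\theta_i$ exactly when $\iota(\mu)\le i$. Set
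$$x_i=s_ie^{-\lambda(\theta_1+\dots+\theta_{i-1})}.$$
In $w_\mu\cdot x$, the ratio of the moduli of terms $i+1$ and $i$ is $e^{\lambda(t_\mu-\theta_i)}$. It is at least $4$ for $i<\iota(\mu)$, and at most $1/4$ otherwise. So term $\iota(\mu)$ outweighs all the others together, and $w_\mu\cdot x$ has sign $s_{\iota(\mu)}A_{\mu,\iota(\mu)}$.

**A recursion.** Extend the sign array to all $\mu\ge1$. Let $T_i(\mu)$ be the least number of positive signs that such a pattern gives on the first $\mu$ rows, when $\iota$ takes values in $[i]$. Then $\min E_W\le T_n(m)$.

Choose an optimizer for $T_i(\mu-1)$ by a fixed rule depending only on the first $\mu-1$ rows, and let $s_i$ be its last sign. Put $b_{i\mu}=\mathbf 1\{s_iA_{\mu i}=1\}$. Given the earlier rows, $b_{1\mu},\dots,b_{n\mu}$ are independent fair bits. So the whole array $(b_{i\mu})$ is i.i.d. Moreover,
$$T_i(\mu)\le T_i(\mu-1)+b_{i\mu},\qquad T_i(\mu)\le T_{i-1}(\mu-1)\quad(i\ge2).\tag{13}$$
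For the first bound, assign row $\mu$ to coordinate $i$ in the chosen optimizer. For the second, use coordinate $i$ for row $\mu$ alone, with the sign that makes this row inactive.

**Comparison.**  Let $M(i,k)=\min\{\mu:T_i(\mu)\ge k\}$, with $M(0,k)=M(i,0)=0$. If $\mu=M(i,k)$ is finite, then (13) implies
$$b_{i\mu}=1,\qquad\mu>\max\{M(i-1,k),M(i,k-1)\}.$$
Define $G(i,k)$, with the same boundary values, as the first $\mu>\max\{G(i-1,k),G(i,k-1)\}$ with $b_{i\mu}=1$. By induction, $M\ge G$.

When the $G(i,k)$ are computed in lexicographic order, each step reads only bits not read before. Therefore
$$G(i,k)=\max\{G(i-1,k),G(i,k-1)\}+\omega_{ik},$$
where the $\omega_{ik}$ are i.i.d. with $\mathbb P[\omega_{ik}=\ell]=2^{-\ell}$ for $\ell\ge1$. This is geometric last-passage percolation.

For weights of law $(1-q)q^\ell$, $\ell\ge0$, the passage time to $(n,n)$ divided by $n$ converges in probability to $(1+\sqrt q)^2/(1-q)-1$ [Joh00, Theorems 1.1 and 1.2]. Take $q=1/2$, and add one for each of the $2n-1$ sites on a path. This gives $G(n,n)/n\to4+2\sqrt2$.

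So for $\alpha<4+2\sqrt2$, w.h.p. $m<M(n,n)$, that is, $T_n(m)<n$. Theorem 4(ii) follows from (1). $\square$

## A Proofs

### A.1 Proof of Proposition 1

**Part (i).** Let $K_S=\{x\in\mathcal S^{n-1}:w_\mu\cdot x\le0\text{ for all }\mu\in S\}$. By the binomial theorem,
$$\mathbf 1_{U_k}(x)=[z^k]\frac{z^{E_W(x)}}{1-z}=[z^k]\frac1{1-z}\sum_S(1-z)^{|S|}z^{m-|S|}\mathbf 1_{K_S}(x).$$
Only sets with $|S|\ge m-k\ge n$ contribute. For these, $K_S$ is the section of a pointed convex cone by the sphere. It is contractible if $S$ is feasible, and empty otherwise. Additivity of $\chi$ gives
$$\chi(U_k)=[z^k]\frac{1-F_W(z)}{1-z},\tag{14}$$
where $F_W$ is the sum over infeasible sets in (6).

For $0\le k\le m-n$, these identities form a triangular linear system, with unit diagonal, in the numbers of feasible sets of sizes $m,m-1,\dots,n$. Smaller sets are always feasible. This proves both claims.

**Part (ii).** Pascal's rule gives $\mathsf c(s)=2^{1-s}\sum_{i\ge0}\binom s{n-1-2i}$ for $s\ge1$. Take expectations in (14) and sum over $s$; the term $s=0$ does not contribute. We get
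$$q_{m,n}=2^{1-m}\binom m{n-1}\,[\zeta^{n-1}]\,(1-\zeta)^{n-2}(1+\zeta)^{m-n+1}Q_n(\zeta),$$
where
$$Q_n(\zeta)=\sum_{i\ge0}\frac{\binom m{n-1-2i}}{\binom m{n-1}}\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2i}.$$

Let $\alpha_n=m/n$, $z=z_{\alpha_n}$ and $\zeta=ze^{\mathrm i\vartheta}$. By Cauchy's formula, the coefficient equals
$$\frac1{2\pi}\int_{-\pi}^\pi e^{n\phi(\zeta)}\frac{\zeta(1+\zeta)}{(1-\zeta)^2}Q_n(\zeta)\,d\vartheta,\qquad\phi(\zeta)=(\alpha_n-1)\log(1+\zeta)+\log\frac{1-\zeta}\zeta.$$
Equation (2) gives $\phi'(z)=0$. Since $z<\sqrt2-1$, it also gives
$$\Big(\frac{1+z}{1-z}\Big)^2<\alpha_n-1,\tag{15}$$
with a gap that stays positive as $n\to\infty$.

As a function of $\cos\vartheta$, the real part of $\phi$ is concave. By (15), its derivative at $\cos\vartheta=1$ is positive. So $\vartheta=0$ is its unique maximum, and this maximum is non-degenerate.

The $i$th binomial ratio in $Q_n$ is at most $(\alpha_n-1)^{-2i}$ and tends to $(\alpha-1)^{-2i}$. By (15), $Q_n$ converges uniformly in $\vartheta$ to a continuous function that is positive at $\vartheta=0$. Laplace's method now shows that the integral is $\Theta(n^{-1/2})e^{n\phi(z)}$. Hence $q_{m,n}=e^{n\Sigma(\alpha)+o(n)}$. $\square$

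### A.2 Proof of Lemma 5

Setting $z=0$ in (6) gives $\rho_0=1-\mathsf c(m)$. The $g$-theorem gives $g_D\ge0$. By the Dehn–Sommerville relations, $g_{D+1}$ is either $0$ or $-g_D$.

Let $F=\mathbb EF_W$ and $\mathsf c(0)=1$. The difference $\mathsf c(s)-\mathsf c(s+1)$ vanishes for $s<n$, and equals $2^{-s}\binom{s-1}{n-1}$ for $s\ge n$. Therefore
$$-F'(z)=m\sum_{s=n}^{m-1}\binom{m-1}s\binom{s-1}{n-1}2^{-s}(1-z)^sz^{m-1-s}.$$
Writing $2^{-s}=s\int_0^{1/2}v^{s-1}dv$ and using the binomial theorem,
$$-F'(z)=\frac{m!\,(1-z)^n}{(n-1)!\,d!}\int_0^{1/2}v^{n-1}\big(v+(1-v)z\big)^d\,dv=(1-z)^n\sum_{j=0}^d\kappa_jz^j,$$
where
$$\kappa_j=\frac{m!\,L_j}{(n-1)!\,j!\,(d-j)!},\qquad L_j=\int_0^{1/2}v^{m-2-j}(1-v)^j\,dv.$$

We also have $F=(1-z)^n\sum_j\rho_jN_jz^j$ and $(j+1)N_{j+1}=(n+j)N_j$. Compare the coefficients of $z^j$ in $-F'/(1-z)^{n-1}$. With $\kappa_{-1}=0$, this gives $(n+j)N_ja_j=\kappa_j-\kappa_{j-1}$, that is,
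$$a_j=m\binom{m-1}{n+j}L_j\Big(1-\frac{\kappa_{j-1}}{\kappa_j}\Big).$$

Let $j\le D$. The bounds $1-v\ge1/2$ and $v(1-v)\le1/4$ give $2^{1-m}/m\le L_j\le2^{1-m}$. Since $L_{j-1}\le L_j$, we also have
$$0\le\frac{\kappa_{j-1}}{\kappa_j}\le\frac j{d-j+1}\le1-\frac1m.$$
The lemma follows. $\square$

### A.3 Proof of Theorem 3(i)

By Section 2.2 we may assume $\alpha\ge3$. Fix $v_1,\dots,v_m\in\mathbb R^n$ in general position, and let $w_\mu=\epsilon_\mu v_\mu$ with independent uniform signs. Let $e(m,n)$ be the supremum of $\mathbb E\min E_W$ over all such configurations. We prove two bounds on it.

**A rounding bound.** Forster's theorem [For02] states that, after an invertible linear change of coordinates and a positive rescaling of each vector, the $v_\mu$ are unit vectors with $\sum_\mu v_\mu v_\mu^\top=(m/n)I_n$. These operations do not change $\min E_W$.

Realize $\epsilon_\mu$ as the sign of $\xi_\mu$, with $\xi\sim\mathcal N(0,I_m)$, and take $x=-\sum_\mu\xi_\mu v_\mu$. The Gaussian variables $\xi_\mu$ and $-v_\mu\cdot x$ have correlation $\sqrt{n/m}$. Row $\mu$ is active when their signs differ, which has probability $\pi^{-1}\arccos\sqrt{n/m}$. Hence
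$$e(m,n)\le\frac m2-\frac{\sqrt{mn}}\pi.\tag{16}$$

**A recursion.** Let $m>n\ge2$, and fix the first $m-1$ signs. Let $e_0\le e_1$ be the minimal numbers of active rows among the first $m-1$, over nonzero $x$ in $\mathbb R^n$ and in $v_m^\perp$ respectively.

With probability at least $1/2$, the last row is inactive at a fixed minimizer for $e_0$. It is always inactive on $v_m^\perp$. The restrictions of the other rows to $v_m^\perp$ are in general position. So
$$e(m,n)\le\tfrac12e(m-1,n)+\tfrac12e(m-1,n-1).$$

Iterate this $\lfloor1.8n\rfloor$ times, stopping with the trivial bound $m$ if the dimension reaches $1$. Outside terms of total weight $o(1)$, the remaining dimension is $0.1n+o(n)$. Then (16) gives
$$\limsup\frac{e(m,n)}n\le\frac{\alpha-1.8}2-\frac{\sqrt{0.1(\alpha-1.8)}}\pi\le1.15-\frac{\sqrt{0.23}}\pi<0.998.$$

Changing one sign changes $\min E_W$ by at most one. By the bounded differences inequality, $\min E_W<n$ w.h.p., uniformly over configurations. A sign-symmetric matrix keeps its law when its rows are multiplied by independent uniform signs, so (1) completes the proof. $\square$
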